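# When Re-training on Successes Converges: A Finite-Entropy Criterion for General Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive model can be turned into an agent by conditioning it on success, and improved by re-training it on its own behaviour. Douglas et al. (2024) showed that, in a finite Markov decision process with a finite horizon, this process converges in KL divergence to an optimal policy. We extend their theorem to standard Borel observation and action spaces, history-dependent dynamics, infinite horizons and arbitrary measurable goals. If some optimal policy has finite relative entropy with respect to the prior along successful trajectories, then the policies converge to a single optimal policy. When the prior attains a fixed fraction of the optimal value at every history, this condition is *necessary and sufficient* for KL convergence over whole trajectories, and the divergence is comparable to the total remaining regret. No weaker moment condition suffices: the policies can then oscillate forever, even with two actions and two steps. We also identify the goals for which the returns always converge to the optimum, and find the exact geometric rate in the original finite setting.

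## 1 Introduction

Agents built from predictive models are often trained in a loop: the model acts, its successful episodes are collected, and it is fitted to them. Douglas et al. (2024) describe one round of this loop by a *goal-conditioning operator* $\mathcal G$. Their main theorem states that the policies $\pi_k=\mathcal G^k(\pi_0)$ converge in KL divergence, at each state, to an optimal policy. It assumes a full-support prior $\pi_0$, finitely many states and actions, and a finite horizon. They list these finiteness assumptions among the limitations of their theory.

Other results go beyond finite horizons, but they concern the *values* of the policies, or their concentration near the *set* of optimal actions (Štrupl et al., 2022; Brun and Sun, 2026). This leaves open whether the agent settles on any one behaviour, and whether that behaviour achieves the goal. In general environments both can fail, even while the returns converge to the optimum.

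Our key observation is that both questions are controlled by the total regret $\sum_k(J^*-J(\pi_k))$. A descent inequality bounds the regret by the relative entropy of any optimal policy. We prove an inequality in the opposite direction. Viewed as a function of the history, the remaining regret is a supermartingale under the limiting policy, and its decrease pays for the divergence between that policy and the current one. This argument needs no compactness, continuity or discounting.

### 1.1 Contributions

- We give a finite-entropy criterion for convergence to a single optimal policy, valid for every measurable goal. For competitive priors it is an equivalence, with two-sided bounds (Theorem 3.8).
- We prove that the returns converge to the optimum whenever success can be verified in finite time (Theorem 3.6). For goals defined on discrete observations, no larger class has this property (Proposition 4.3).
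- We strengthen the original theorem in its own setting, to convergence in max-divergence with an explicit limit and matching geometric bounds (Corollary 3.9).
- We show that the entropy condition cannot be replaced by a weaker moment, and that competitiveness cannot be removed from the equivalence (Propositions 4.1 and 4.2).

| | Spaces | Objective | Conclusion |
|---|---|---|---|
| Douglas et al. | finite | finite horizon | policies converge in KL at each state |
| Štrupl et al. | compact, continuous model | discounted, positive rewards | values converge; policies concentrate near the optimal set |
| Brun and Sun | finite | unique Bellman solution for each policy | values converge |
| This work | standard Borel | any measurable goal | under finite entropy, policies converge to one optimal policy |

*Table 1. Convergence theorems for iterated goal-conditioning.*

## 2 Related Work

### 2.1 Goal-conditioning and incoherence

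Douglas et al. (2024) study $\mathcal G$ as a remedy for predictor-policy incoherence. Karwowski and Douglas (2025) relate its iterates to folding the posterior into the reward and, for deterministic dynamics, to lowering a temperature. Both work with finite horizons. Russo (2026) shows that one round solves a $\chi^2$ trust-region problem.

### 2.2 Reward-weighted regression

The same update arises from expectation-maximisation (Dayan and Hinton, 1997). The closest result to ours is that of Štrupl et al. (2022), who prove global convergence for compact, continuous, discounted problems. Their policies converge weakly after all optimal actions are identified with a single point, which allows oscillation among those actions. They also obtain asymptotic geometric convergence of values in the finite case. Brun and Sun (2026) give explicit iteration bounds for values in finite problems. The one-step improvement calculation and the product formula for $\pi_k$ used below come from this line of work, and Lemma A.3 is a measurable version of its greedy-limit argument.

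### 2.3 Convergence of policies in mirror descent

Relative entropy is a standard potential for multiplicative iterations (Cover, 1984; Csiszár and Tusnády, 1984) and for natural policy gradient (Agarwal et al., 2021). Lemma B.2 follows that tradition. In finite discounted problems, Li and Wei (2026) prove policy convergence for a class of mirror descent methods, and Müller and Cayci (2024) identify the limit of the natural gradient flow as an entropy projection. Kerimkulov et al. (2023) study an entropy-regularised flow on Polish spaces. These results concern updates other than $\mathcal G$.

### 2.4 Martingale methods

The distinction between preserving the optimal value and eventually collecting it goes back to Dubins and Savage (1965). Our verification argument is that of positive dynamic programming (Blackwell, 1967). Lemma A.1 is an entropy version of the absolute continuity criterion of Kabanov, Liptser and Shiryaev (1977).

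## 3 Characterising the Limit of Re-training

### 3.1 Two obstacles

We first illustrate why the limit needs care.

**Example 3.1 (Tied doors).** The left door wins at once. The right door leads to a second choice, between winning and losing. From the uniform prior, one round gives the left door probability $2/3$ and removes the losing move. Nothing changes afterwards.

The limit therefore depends on how quickly each optimal branch is learnt. In particular, it need not be the prior restricted to optimal actions, as asserted in Appendix A of Douglas et al. (2024). The theorem in their main text is nevertheless true, and follows from Corollary 3.9.

**Example 3.2 (Waiting game).** In state $n=1,2,\dots$ the agent can stop and win with probability $1-2^{-n}$, or wait and move to $n+1$. Waiting forever loses. Under the uniform prior, waiting is strictly better than stopping in every state, and re-training only increases its value. The returns tend to $1$ by Theorem 3.6. Yet the policies converge at every state to the policy that always waits, whose return is $0$.

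### 3.2 General environments

Let the observation space $S$ and the action space $A$ be standard Borel. A history is $h_t=(s_1,a_1,\dots,s_t)$, with $s_1$ fixed and length $|h_t|=t$. An environment is a kernel $\tau(ds\mid h,a)$, and a policy is a kernel $\pi(da\mid h)$. Latent states are covered by taking $\tau$ to be the conditional law of the next observation.

A *goal* is a measurable function $r$ from infinite trajectories to $[0,1]$. Given the trajectory, the binary reward $R$ equals $1$ with probability $r$. We write $P^h_\pi$ and $E^h_\pi$ for the law and expectation when $\pi$ is run from $h$. Sums over $t$ start at $|h|$, and we omit $h$ when $h=h_1$. Put
$$V^\pi(h)=E^h_\pi r,\qquad Q^\pi(h,a)=\int V^\pi(has)\,\tau(ds\mid h,a),\qquad J(\pi)=V^\pi(h_1).$$

**Definition 3.3.** The goal-conditioning operator is
$$\mathcal G(\pi)(da\mid h)=\frac{Q^\pi(h,a)}{V^\pi(h)}\,\pi(da\mid h),$$
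with $\mathcal G(\pi)(\cdot\mid h)=\pi(\cdot\mid h)$ if $V^\pi(h)=0$. We write $V_k,Q_k$ for the value functions of $\pi_k=\mathcal G^k(\pi_0)$.

For a Markov prior in a finite-horizon Markov decision process (MDP), this is the original operator. A discounted problem with rewards $w(s,a)\in[0,1]$ is encoded by ending the episode with probability $1-\gamma$ at each step, and then declaring success with probability $w(s,a)$. In that case $\mathcal G$ is reward-weighted regression.

**Definition 3.4.** A policy is *admissible* if $\pi(\cdot\mid h)\ll\pi_0(\cdot\mid h)$ for all $h$. Let $V^*(h)$ be the supremum of $V^\pi(h)$ over admissible policies. An admissible policy attaining it is *optimal from $h$*, or simply *optimal* if $h=h_1$. We assume $J^*:=V^*(h_1)>0$.

If $A$ is countable and the prior has full support, every policy is admissible.

**Definition 3.5.** A goal is *verifiable* if $r=\sup_t r_t(h_t)$ for some measurable functions $r_t\ge0$. A prior is *$c$-competitive*, for $c>0$, if $V_0(h)\ge cV^*(h)$ for all $h$.

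Finite-horizon, discounted and reachability goals are verifiable. Every prior is competitive when the rewards are bounded away from zero, as in Štrupl et al. (2022).

For a second example, take a partially observed process with $n$ latent states, finitely many actions and least positive transition probability $p$, where the goal is to reach an observed target. Any prior with $\pi_0\ge\delta$ is $(\delta p)^n$-competitive. Indeed, whenever the target is reachable from the current latent state, a shortest path to it is followed with at least this probability.

### 3.3 Convergence of returns

Let $\hat V(h)=\sup_{\pi,t}E^h_\pi V_0(h_t)$, with $\pi$ admissible. This is the best value obtainable by acting for finitely many steps and then handing control back to the prior.

**Theorem 3.6.** *For every goal, $V_k$ increases pointwise to a limit $V_\infty$ with $\hat V\le V_\infty\le V^*$. If the goal is verifiable, all three functions are equal. If the prior is competitive, then $V_\infty=\hat V$ for every goal.*

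The proof is in Appendix A.

### 3.4 Convergence of policies

**Definition 3.7.** The *local divergence* is $K_h(\pi\|\mu)=D_{KL}(\pi(\cdot\mid h)\,\|\,\mu(\cdot\mid h))$. The *max-divergence* $K^\infty_h(\pi\|\mu)\ge K_h(\pi\|\mu)$ is the logarithm of the essential supremum of the corresponding density. When $V^\pi(h)>0$, the *trajectory divergence* is
$$\mathcal D_h(\pi\|\mu)=E^h_\pi\Big[\sum_tK_{h_t}(\pi\|\mu)\,\Big|\,R=1\Big]=\frac1{V^\pi(h)}E^h_\pi\sum_tV^\pi(h_t)K_{h_t}(\pi\|\mu).$$

Define the remaining regret and its local, logarithmic counterpart by
$$\Sigma_k=\sum_{j\ge k}\big(J^*-J(\pi_j)\big),\qquad \rho_k(h)=\sum_{j\ge k}\log\frac{V_\infty(h)}{V_j(h)},$$
with $\rho_k(h)=0$ if $V_0(h)=0$. Our candidate limit is
$$\pi^*(da\mid h)=\pi_0(da\mid h)\prod_{j=0}^\infty\frac{Q_j(h,a)}{V_j(h)}\tag{1}$$
where $V_0(h)>0$ and $\rho_0(h)<\infty$, and $\pi^*=\pi_0$ elsewhere. Lemma B.3 shows that this is a policy.

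**Theorem 3.8 (Main theorem).** *Consider the following conditions.*

- **(I)** *Some optimal policy $\pi$ has $\mathcal D(\pi\|\pi_0)<\infty$.*
- **(II)** *The total regret $\Sigma_0$ is finite.*
- **(III)** *Some optimal policy $\pi$ has $\mathcal D(\pi\|\pi_k)\to0$.*

*(1) For every environment, goal and prior, each of (I) and (III) implies (II). Under (II), the policy $\pi^*$ is optimal and, $P_{\pi^*}$-almost surely, for every $t$,*
$$K_{h_t}(\pi^*\|\pi_k)\le K^\infty_{h_t}(\pi^*\|\pi_k)\le\rho_k(h_t)\xrightarrow[k\to\infty]{}0.\tag{2}$$
*The laws of the successful trajectories converge in total variation:*
$$\big\|P_{\pi^*}(\cdot\mid R=1)-P_{\pi_k}(\cdot\mid R=1)\big\|_{TV}\le3\Sigma_k^{1/3}/J^*.\tag{3}$$
*Moreover, $\mathcal D(\pi^*\|\pi_k)$ either is infinite for all $k$ or decreases to zero.*

*(2) If the prior is $c$-competitive, then (I), (II) and (III) are equivalent. When they hold, for every $k$,*
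$$\frac{\Sigma_k}{J^*}\ \le\ \inf_{\pi\text{ optimal}}\mathcal D(\pi\|\pi_k)\ \le\ \mathcal D(\pi^*\|\pi_k)\ \le\ \frac{\Sigma_k}{cJ^*}.\tag{4}$$

The proof is in Appendix B. At $k=0$, (4) also describes how ties are broken: the selected policy is within a factor $1/c$ of being the optimal policy closest to the prior.

Call a problem *episodic* if there is a stopping time $N$ such that $E^h_\pi N<\infty$ for all $h$ and $\pi$, and $r$ is determined by $h_N$ (with $r=0$ when $N=\infty$). Finite-horizon and discounted problems are episodic.

**Corollary 3.9.** *Consider an episodic problem with arbitrary $S$, finite $A$ and $\pi_0\ge\delta>0$. Then $\pi^*$ is optimal from every history, $K_h^\infty(\pi^*\|\pi_k)\to0$ at every history, and $\mathcal D(\pi^*\|\pi_k)\to0$.*

*Suppose also that $E^h_\pi[(N-|h|)^+\mid R=1]\le H$ whenever $V^*(h)>0$ and $\pi$ is optimal from $h$. Write $Q^*=\lim_kQ_k$. Let $\lambda$ be the supremum of $Q^*(h,a)/V^*(h)$ over pairs with $Q^*(h,a)<V^*(h)$, or $0$ if there are none. Then for all $k\ge1$,*
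$$\delta^{H+1}\lambda^k\ \le\ \sup_hK_h(\pi^*\|\pi_k)\ \le\ \sup_hK^\infty_h(\pi^*\|\pi_k)\ \le\ H\delta^{-H}\lambda^k.\tag{5}$$

The proof is in Appendix C. In the setting of Douglas et al., $H$ can be taken to be the horizon, and $\lambda<1$. Their theorem thus holds with exact rate $\lambda^k$. Finite discounted MDPs also have $H<\infty$ and $\lambda<1$. For comparison, the bound on values of Štrupl et al. has the larger base $2\lambda/(0.9+1.1\lambda)$.

## 4 Counterexamples and Sharpness

We now test each hypothesis. The constructions are given in Appendix D.

### 4.1 Oscillation under weaker moments

Condition (I) is a first-moment condition on the accumulated divergence. No sublinear moment can replace it, even for convergence at the starting state.

**Proposition 4.1.** *Let $\phi:[0,\infty)\to[0,\infty)$ be non-decreasing with $\phi(x)/x\to0$ as $x\to\infty$. There is a countable MDP with horizon two, two actions and a full-support, $\frac12$-competitive prior, in which an optimal policy $\pi$ satisfies*
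$$E_\pi\Big[\phi\Big(\sum_tK_{h_t}(\pi\|\pi_0)\Big)\,\Big|\,R=1\Big]<\infty,$$
*but $\liminf_k\pi_k(0\mid s_1)=0$ and $\limsup_k\pi_k(0\mid s_1)=1$.*

### 4.2 The role of competitiveness

**Proposition 4.2.** *For every $c\in(0,1)$, the factor $1/c$ in the last inequality of (4) is best possible. Without competitiveness, (I) does not imply (III), even at horizon two.*

### 4.3 Goals that cannot be verified

**Proposition 4.3.** *Let $S$ be countable, and let $r$ depend only on the observations. Then $J(\pi_k)\to J^*$ for every environment and prior if and only if $r$ is verifiable. Otherwise, convergence to $J^*$ fails in a deterministic environment with two actions and the uniform prior.*

## 5 Discussion

In a finite MDP, re-training removes incoherence, attains the optimal return and selects an optimal policy. In general environments these three effects come apart. The local incoherence $K_h(\pi_{k+1}\|\pi_k)$ always vanishes, by Lemma A.2. The returns become optimal if the goal is verifiable. A single optimal behaviour emerges if some optimal behaviour has finite entropy relative to the prior. Proposition 4.1 shows that vanishing incoherence and near-optimal returns are compatible with an agent that keeps reversing its first decision.

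### 5.1 Limitations and future work

Like the original theorem, our results concern exact conditioning, and do not cover sampling error or restricted model classes. The equivalence in Theorem 3.8 is for the trajectory divergence. For convergence at individual histories, (I) is sufficient and sharp among moment conditions, but we do not claim that it is necessary. With continuous actions, an optimum that is singular with respect to the prior falls outside (I), although Theorem 3.6 still applies. It remains open to characterise (II) directly in terms of a prior that is not competitive.

## A Return convergence proof

Densities between kernels on standard Borel spaces have jointly measurable versions, and we always use these. We do not need $V^*$ or $\hat V$ to be measurable. We repeatedly use Lévy's theorem, which says that $V^\mu(h_t)\to r$ almost surely under $P^h_\mu$. The first lemma transfers this to other policies.

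**Lemma A.1.** *Let $\pi,\mu$ be policies and $F=\{\sum_tK_{h_t}(\pi\|\mu)<\infty\}$.*

*(a) The restriction of $P^h_\pi$ to $F$ is absolutely continuous with respect to $P^h_\mu$.*

*(b) Suppose that, $P^h_\pi$-almost surely, each $K_{h_t}(\pi\|\mu)$ is finite and $\sum_tV^\mu(h_t)K_{h_t}(\pi\|\mu)<\infty$. Then $\liminf_tV^\mu(h_t)\le r$, $P^h_\pi$-almost surely.*

*Proof.* Let $\pi^{(n)}$ follow $\pi$ at $h_t$ if $\sum_{i\le t}K_{h_i}(\pi\|\mu)\le n$, and follow $\mu$ otherwise. The chain rule gives $D_{KL}(P^h_{\pi^{(n)}}\|P^h_\mu)\le n$, so $P^h_{\pi^{(n)}}\ll P^h_\mu$. The laws $P^h_{\pi^{(n)}}$ and $P^h_\pi$ agree on subsets of $\{\sum_tK_{h_t}(\pi\|\mu)\le n\}$, where no switch occurs. Taking the union over $n$ proves (a).

For (b), there is nothing to prove where the lower limit is zero. Almost every other trajectory lies in $F$. On $F$ we have $V^\mu(h_t)\to r$ almost surely, by (a) and Lévy's theorem. ∎

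**Lemma A.2.** *Let $\mu'=\mathcal G(\mu)$. Every $K_h(\mu'\|\mu)$ is finite, and*
$$V^{\mu'}(h)\ge V^\mu(h)+E^h_{\mu'}\sum_tV^\mu(h_t)K_{h_t}(\mu'\|\mu).\tag{6}$$
*If $V^\mu(h)=0$, then $P^h_{\mu'}=P^h_\mu$.*

*Proof.* Suppose $V^\mu(h)>0$. The density $f=Q^\mu(h,\cdot)/V^\mu(h)$ is bounded, so the divergence is finite. Since $f-1\ge\log f$,
$$\int Q^\mu(h,a)\,\mu'(da\mid h)-V^\mu(h)=V^\mu(h)\int(f-1)\,d\mu'\ge V^\mu(h)K_h(\mu'\|\mu).$$
If $V^\mu(h)=0$, the divergence and both ends of this inequality are zero.

Thus $V^\mu(h_t)$ is a bounded submartingale under $P^h_{\mu'}$, and the mean of its limit is at least the right side of (6). In particular, the sum in (6) is almost surely finite. By Lemma A.1(b) the limit is at most $r$, which proves (6).

If $V^\mu(h)=0$, then $P^h_\mu$-almost surely every $V^\mu(h_t)$ is zero. The two policies agree at these histories, so their laws agree. ∎

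Consequently $V_k\uparrow V_\infty$ and $Q_k\uparrow Q_\infty$, where $Q_\infty(h,a)=\int V_\infty(has)\,\tau(ds\mid h,a)$. The functions $V_0$ and $V_\infty$ have the same zeros, and hence so do $Q_0$ and $Q_\infty$. Where $V_0(h)>0$,
$$\pi_k(da\mid h)=\pi_0(da\mid h)\prod_{j<k}\frac{Q_j(h,a)}{V_j(h)}.\tag{7}$$

**Lemma A.3.** *For every $h$, we have $Q_\infty(h,a)\le V_\infty(h)$ for $\pi_0(\cdot\mid h)$-almost every $a$.*

*Proof.* If $V_0(h)=0$, then $Q_0(h,\cdot)$, and therefore $Q_\infty(h,\cdot)$, vanishes almost everywhere. Otherwise, consider an action with $Q_\infty(h,a)>V_\infty(h)$. The factors in (7) are positive and tend to a limit above $1$, so the product tends to infinity. The products integrate to $1$, so by Fatou's lemma such actions form a null set. ∎

**Proof of Theorem 3.6.** The iterates are admissible, so $V_\infty\le V^*$. By Lemma A.3, $V_\infty(h_t)$ is a supermartingale under every admissible $\pi$. Hence
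$$V_\infty(h)\ge E^h_\pi V_\infty(h_t)\ge E^h_\pi V_0(h_t),$$
and $V_\infty\ge\hat V$.

For a verifiable goal, we may take $r_t(h_t)$ to be non-decreasing in $t$. Since $V_0(h_t)\ge r_t(h_t)$, monotone convergence gives $\hat V(h)\ge V^\pi(h)$ for every admissible $\pi$. So $\hat V=V^*$.

Now let the prior be $c$-competitive, so that $V_k\ge cV_{k+1}$. Under $P^h_{\pi_{k+1}}$, Lévy's theorem gives $\liminf_tV_k(h_t)\ge cr$. By (6), $\sum_tK_{h_t}(\pi_{k+1}\|\pi_k)$ is then almost surely finite on $\{r>0\}$. Lemma A.1(a) and induction show that the restriction of $P^h_{\pi_k}$ to $\{r>0\}$ is absolutely continuous with respect to $P^h_{\pi_0}$. On this set, therefore, $V_0(h_t)\to r$ almost surely under $P^h_{\pi_k}$. Fatou's lemma gives $\hat V(h)\ge V_k(h)$ for every $k$. ∎

*Remark.* If $Q_\infty(h,\cdot)$ is continuous and $\pi_0(\cdot\mid h)$ charges every non-empty open set, Lemma A.3 holds for every action. For verifiable goals, the limit is then optimal among all policies, admissible or not. This recovers the value convergence of Štrupl et al. (2022).

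## B Policy convergence proof

### B.1 Entropy bounds regret

Call $\pi$ *coherent from $h$* if $Q^\pi(h_t,a_t)=V^\pi(h_t)$ for all $t$, $P^h_\pi$-almost surely.

**Lemma B.1.** *A policy that is optimal from $h$ is coherent from $h$.*

*Proof.* The policy $\mathcal G(\pi)$ is admissible, so the expectation in (6) vanishes for $\mu=\pi$. Thus $\mathcal G(\pi)$ and $\pi$ agree at almost every history generated by $\mathcal G(\pi)$ from $h$. Their laws coincide, and Definition 3.3 gives the claim. ∎

**Lemma B.2.** *Let $\pi$ be coherent from $h$, with $V^\pi(h)>0$ and $\mathcal D_h(\pi\|\mu)<\infty$. Then $V^\mu(h)>0$ and*
$$\mathcal D_h(\pi\|\mathcal G(\mu))\le\mathcal D_h(\pi\|\mu)-\log\frac{V^\pi(h)}{V^\mu(h)}.$$

*Proof.* Write $P^+=P^h_\pi(\cdot\mid R=1)$ and $\ell=\log(V^\pi/V^\mu)$. By Bayes' rule and coherence, under $P^+$ the action at $h_t$ has law $\pi(\cdot\mid h_t)$, and the next observation has law
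$$\tau(ds\mid h_t,a_t)\,V^\pi(h_ta_ts)/V^\pi(h_t).\tag{8}$$

*Step 1: $\ell(h)\le\mathcal D_h(\pi\|\mu)$.* Let $g(h',\cdot)$ be the density, with respect to $\pi(\cdot\mid h')$, of the absolutely continuous part of $\mu(\cdot\mid h')$. Then $K_{h'}(\pi\|\mu)=-\int\log g\,d\pi$. The product $M_t=\prod_{i\le t}g(h_i,a_i)$ is a non-negative supermartingale started at $1$, under both $P^h_\pi$ and $P^+$. Let $M_\infty$ be its limit.

For a cylinder set $B$ and all large $t$, we have $E^h_\pi[M_t1_B]\le P^h_\mu(B)$. Fatou's lemma and the monotone class theorem give $E^h_\pi[M_\infty1_B]\le P^h_\mu(B)$ for every measurable $B$. Hence
$$V^\mu(h)\ge E^h_\pi[M_\infty r]=V^\pi(h)\,E^+M_\infty.$$
The maximal inequality $P^+(\sup_tM_t\ge x)\le1/x$ shows that $\sup_t\log M_t$ has an integrable positive part. The reverse Fatou lemma therefore gives
$$E^+\log M_\infty\ge\limsup_tE^+\log M_t=-\mathcal D_h(\pi\|\mu).$$
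Jensen's inequality completes this step. In particular, $V^\mu(h)>0$.

*Step 2: the boundary term.* The hypotheses of the lemma hold at $P^+$-almost every $h_t$, so $\ell(h_t)\le\mathcal D_{h_t}(\pi\|\mu)$. The right side has mean $E^+\sum_{i\ge t}K_{h_i}(\pi\|\mu)$, which tends to zero. Also $E^+e^{-\ell(h_t)}\le1/V^\pi(h)$. Thus $\ell(h_t)$ is integrable and $\limsup_tE^+\ell(h_t)\le0$.

*Step 3: telescoping.* By (8), $E^+[e^{-\ell(h_{t+1})}\mid h_t,a_t]\le Q^\mu(h_t,a_t)/V^\pi(h_t)$. Jensen's inequality gives
$$\log\frac{V^\mu(h_t)}{Q^\mu(h_t,a_t)}\le E^+[\ell(h_{t+1})\mid h_t,a_t]-\ell(h_t).$$
The average of the left side over $a_t\sim\pi(\cdot\mid h_t)$ is $K_{h_t}(\pi\|\mathcal G(\mu))-K_{h_t}(\pi\|\mu)$. Take expectations, sum over $t$, and apply Step 2. ∎

Iterating Lemma B.2 shows that, if $\pi$ is optimal from $h$ and $V^*(h)>0$, then
$$\sum_{j\ge k}\log\frac{V^*(h)}{V_j(h)}\le\mathcal D_h(\pi\|\pi_k).\tag{9}$$

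### B.2 Regret bounds entropy

Put $u_k(h)=\sum_{j\ge k}(V_\infty(h)-V_j(h))$, and call $h$ *regular* if $u_0(h)<\infty$. This is equivalent to $\rho_0(h)<\infty$, since $V_0\le V_j\le V_\infty$ and these functions have the same zeros.

**Lemma B.3.** *Let $h$ be regular. Then $\pi^*(\cdot\mid h)$ is a probability measure carried by $\{a:Q_\infty(h,a)=V_\infty(h)\}$, and $K^\infty_h(\pi^*\|\pi_k)\le\rho_k(h)$. Moreover,*
$$u_k(h)\ge E^h_{\pi^*}u_k(h_{|h|+1})+V_k(h)K_h(\pi^*\|\pi_k).\tag{10}$$

*Proof.* If $V_0(h)=0$, all the policies agree at $h$ and all terms vanish. Assume $V_0(h)>0$, and suppress $h$.

The density in (7) equals $e^{\rho_0-\rho_k}\prod_{j<k}(Q_j/V_\infty)$. By Lemma A.3, the last product is almost everywhere non-increasing in $k$. So the densities converge, and are bounded by $e^{\rho_0}$. Their limit integrates to $1$ and vanishes where $Q_\infty<V_\infty$. Furthermore,
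$$\frac{d\pi^*}{d\pi_k}=\prod_{j\ge k}\frac{Q_j}{V_j}\le e^{\rho_k}.$$

Let $d_j=K_h(\pi^*\|\pi_j)$, so that $0\le d_j\le\rho_j\to0$. We have $d_j-d_{j+1}=\int\log(Q_j/V_j)\,d\pi^*$, and hence
$$\int Q_j\,d\pi^*-V_j\ge V_j(d_j-d_{j+1}).$$
Although the individual terms on the right have no evident sign, summation by parts and the monotonicity of $V_j$ give
$$\sum_{j=k}^{n-1}V_j(d_j-d_{j+1})=V_kd_k+\sum_{j=k+1}^{n-1}(V_j-V_{j-1})d_j-V_{n-1}d_n\ge V_kd_k-d_n.$$
Since $\int Q_\infty\,d\pi^*=V_\infty$, it follows that
$$\sum_{j=k}^{n-1}(V_\infty-V_j)\ge\int\sum_{j=k}^{n-1}(Q_\infty-Q_j)\,d\pi^*+V_kd_k-d_n.$$
Letting $n\to\infty$ proves (10), by monotone convergence. ∎

**Lemma B.4.** *Let $h$ be regular. Under $P^h_{\pi^*}$, almost surely all $h_t$ are regular, $V_\infty(h_t)$ is a martingale, and $u_k(h_t)$ is a supermartingale. Moreover, $V^{\pi^*}(h)\ge V_\infty(h)$ and*
$$E^h_{\pi^*}\sum_tV_k(h_t)K_{h_t}(\pi^*\|\pi_k)\le u_k(h).\tag{11}$$

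*Proof.* By (10), the successor of a regular history is almost surely regular. Applying Lemma B.3 at each step gives the two martingale statements and (11).

Let $L=\lim_tV_\infty(h_t)$ and $U_k=\lim_tu_k(h_t)$. Then $E^h_{\pi^*}L=V_\infty(h)$ and $E^h_{\pi^*}U_k\le u_k(h)$. By (11), Lemma A.1(b) applies to the pair $(\pi^*,\pi_k)$. Since $V_k\ge V_\infty-u_k$, almost surely
$$r\ge\liminf_tV_k(h_t)\ge L-U_k.$$
Thus $V^{\pi^*}(h)\ge V_\infty(h)-u_k(h)$, and $u_k(h)\to0$. ∎

### B.3 Proof of Theorem 3.8

*Finite regret.* By (9) and the inequality $\log x\ge1-1/x$, every optimal $\pi$ satisfies
$$\Sigma_k\le J^*\,\mathcal D(\pi\|\pi_k).\tag{12}$$
So each of (I) and (III) implies (II).

*Optimality and local convergence.* Assume (II) from now on. Then $V_\infty(h_1)=J^*$ and $u_k(h_1)=\Sigma_k$, so $h_1$ is regular. The policy $\pi^*$ is admissible, and Lemmas B.3 and B.4 give its optimality and (2). They also give $V^{\pi^*}(h_t)\ge V_\infty(h_t)$ almost surely. Both sides have mean $J^*$, so
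$$V^{\pi^*}(h_t)=V_\infty(h_t)\qquad P_{\pi^*}\text{-almost surely}.\tag{13}$$

*Total variation.* Fix $\eta>0$, and let $\sigma$ be the first $t$ with $V_k(h_t)<\eta$. Let $\nu$ follow $\pi^*$ before $\sigma$, and $\pi_k$ from then on. The chain rule and (11) give $D_{KL}(P_\nu\|P_{\pi_k})\le\Sigma_k/\eta$. By (13), the bound $V_\infty\le V_k+u_k$ and optional stopping,
$$P_{\pi^*}(R=1,\sigma<\infty)=E_{\pi^*}[V_\infty(h_\sigma);\sigma<\infty]\le\eta+\Sigma_k.$$
The laws $P_\nu$ and $P_{\pi^*}$ agree on $\{\sigma=\infty\}$. Pinsker's inequality therefore gives, for every measurable set $B$ of trajectories,
$$E_{\pi^*}[r1_B]\le E_{\pi_k}[r1_B]+\sqrt{\Sigma_k/(2\eta)}+\eta+\Sigma_k.$$
Divide by $J^*$, use $J^*\ge J(\pi_k)>0$, and take the supremum over $B$. Letting $\eta\downarrow\Sigma_k^{1/3}$ proves (3) when $\Sigma_k\le1$. Otherwise (3) is trivial.

*The dichotomy.* Suppose $\mathcal D(\pi^*\|\pi_m)<\infty$, and write $E^+=E_{\pi^*}[\,\cdot\mid R=1]$. By Lemma B.2 and (13), for almost every $h_t$ under this law, $\mathcal D_{h_t}(\pi^*\|\pi_k)$ is non-increasing for $k\ge m$. This includes $t=1$. For $k\ge m$ and any $n$,
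$$\mathcal D(\pi^*\|\pi_k)\le\sum_{t<n}E^+K_{h_t}(\pi^*\|\pi_k)+E^+\mathcal D_{h_n}(\pi^*\|\pi_m).$$
Each integrand in the finite sum tends to zero by (2), and is dominated by the integrable variable $\mathcal D_{h_t}(\pi^*\|\pi_m)$. The last term is the tail of a convergent series. Let $k\to\infty$ and then $n\to\infty$.

*Competitive priors.* Here $V^{\pi^*}\le V^*\le V_k/c$, so (11) gives
$$J^*\,\mathcal D(\pi^*\|\pi_k)=E_{\pi^*}\sum_tV^{\pi^*}(h_t)K_{h_t}(\pi^*\|\pi_k)\le\Sigma_k/c.$$
Thus (II) implies (I) and (III). Together with (12), this proves (4). ∎

## C Episodic convergence proof

**Proof of Corollary 3.9.** The goal is verifiable, so $V_\infty=V^*$. Lemma A.3 and the bound $V_k\le\max_aQ_k$ give $V^*=\max_aQ^*$. Call the maximising actions *greedy*. Under a policy that uses only greedy actions, $V^*(h_t)$ is a bounded martingale that equals $r$ from time $N$ on. Such a policy is therefore optimal from every history.

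Let $\nu_k$ be $\pi_k$ conditioned, at each history, on choosing a greedy action. All actions are greedy from time $N$ on, and also wherever $V^*=0$. Hence, when $V^*(h)>0$,
$$\mathcal D_h(\nu_0\|\pi_0)\le\log(1/\delta)\,E^h_{\nu_0}[(N-|h|)^+\mid R=1]<\infty.\tag{14}$$
By (9), every history is regular. Lemmas B.3 and B.4 then give the first two claims. The policy $\pi^*$ equals $\pi_0$ from time $N$ on, so (14) also holds with $\pi^*$ in place of $\nu_0$. The dichotomy in Theorem 3.8 gives the third claim.

*Upper bound in (5).* By (9) and (14), $\rho_0\le H\log(1/\delta)$ everywhere. Fix $h$ with $V^*(h)>0$. By (7), the non-greedy actions have total $\pi_k$-probability at most $\lambda^ke^{\rho_0(h)-\rho_k(h)}$. By Lemma B.3, the greedy actions have total probability at least $e^{-\rho_k(h)}$. Therefore
$$K_h(\nu_k\|\pi_k)\le\log\big(1+\lambda^ke^{\rho_0(h)}\big)\le\delta^{-H}\lambda^k.$$
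Applying (9) to $\nu_k$ gives $\rho_k(h)\le H\delta^{-H}\lambda^k$, and Lemma B.3 completes the bound.

*Lower bound in (5).* Let $a$ be non-greedy at $h$, with $q=Q^*(h,a)/V^*(h)>0$. Since $\pi^*(a\mid h)=0$,
$$K_h(\pi^*\|\pi_k)\ge-\log\big(1-\pi_k(a\mid h)\big)\ge\pi_k(a\mid h)\ge\delta q^k\prod_{j<k}\frac{Q_j(h,a)}{Q^*(h,a)}.$$
The $j$-th factor is the average of $V_j(has)/V^*(has)$ under the probability measure $\tau(ds\mid h,a)V^*(has)/Q^*(h,a)$, which does not depend on $j$. By Jensen's inequality, the product is at least $\exp(-\sup\rho_0)\ge\delta^H$. Take the supremum over $(h,a)$. If no such pair exists, then $\lambda=0$ and the bound is trivial. ∎

## D Counterexample details

Throughout, comparison policies follow the prior once the episode has ended.

**Proof of Proposition 4.1.** The second-step states are $y,x_1,x_2,\dots$. Both actions win surely at $y$. At $x_i$, the good action wins surely and has prior probability $e^{-n_i}$, while the other action wins with probability $\frac12$. The prior is uniform elsewhere. The first action $b\in\{0,1\}$ leads to $x_i$ with probability $p_i=10^i/n_i$ for each $i\equiv b\pmod2$, and otherwise to $y$. All values are at least $\frac12$, so the prior is $\frac12$-competitive.

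Put $g_i(k)=1-V_k(x_i)\in[0,\frac12]$, which depends only on $n_i$ and $k$. The probability of the good action is $e^{-n_i}/\prod_{j<k}V_j(x_i)$ and tends to $1$. Hence $\sum_k-\log(1-g_i(k))=n_i$. Since $g\le-\log(1-g)\le2g$ on $[0,\frac12]$,
$$n_i/2\le\sum_kg_i(k)\le n_i.$$
Let $k_i$ satisfy $\sum_{k<k_i}g_i(k)\ge n_i/4$. Choose the $n_i$ recursively, so large that
$$p_i\max\{1,k_1,\dots,k_{i-1},\phi(n_i+\log2)\}\le2^{-i}.$$
This is possible because $\phi(x)=o(x)$. The transition probabilities are then valid. The optimal policy that plays $0$, then the good action at each $x_i$ and the prior at $y$, has the required finite moment.

The first action $b$ has value $1-G_b(k)$, where $G_b(k)=\sum_{j\equiv b}p_jg_j(k)\le\frac12$. For $i\equiv b$,
$$\begin{aligned}\log\frac{\pi_{k_i}(1-b\mid s_1)}{\pi_{k_i}(b\mid s_1)}&\ge\sum_{k<k_i}\big(G_b(k)-2G_{1-b}(k)\big)\\&\ge\frac{10^i}4-2\sum_{j<i}10^j-k_i\sum_{j>i}p_j\ \ge\ \frac{10^i}{36}-1.\end{aligned}$$
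Also $k_i\ge n_i/2\to\infty$. Letting $i\to\infty$ through each parity proves the claim. ∎

**Proof of Proposition 4.2.** For the first claim, take a single non-terminal state. Quitting loses. Trying wins with probability $q$, and otherwise returns to the same state. The prior tries with probability $p$, so $J(\pi_0)=pq/(1-p+pq)$ and $J^*=1$. For $p$ near $1$, set $q=c(1-p)/((1-c)p)$. Then $J(\pi_0)=c$ and the prior is $c$-competitive. The policy $\pi_1=\pi^*$ always tries, so
$$\mathcal D(\pi^*\|\pi_0)=\frac{\log(1/p)}q,\qquad\frac{\Sigma_0}{cJ^*}=\frac{1-p}{pq}.$$
The ratio of these quantities tends to $1$ as $p\to1$.

For the second claim, let the prior choose uniformly between a safe action, which wins surely, and a risky action, which leads to $x_n$ with probability $2^{-n}$ for $n\ge1$. At $x_n$, the good action wins surely and the bad action wins with probability $\varepsilon_n=\exp(-2^n)$. The prior odds of bad to good are $\varepsilon_n^{-n}$. The safe policy shows that (I) holds.

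After $k$ rounds the odds at $x_n$ are $\varepsilon_n^{k-n}$, so $\sum_k(1-V_k(x_n))\le n+2$. Hence $\sum_k(1-Q_k(s_1,\text{risky}))<\infty$, and the odds of risky to safe decrease to some $w>0$. An optimal policy that never plays risky has $\mathcal D(\pi\|\pi_k)\ge\log(1+w)$ for all $k$. One that plays risky with probability $\alpha>0$ must choose the good action at every $x_n$, and has
$$\mathcal D(\pi\|\pi_k)\ge\alpha\sum_{n>k}2^{-n}(n-k)2^n=\infty.$$
So (III) fails. ∎

**Proof of Proposition 4.3.** Sufficiency follows from Theorem 3.6. For necessity, let $r_t(\omega)$ be the infimum of $r$ over the observation sequences that agree with $\omega$ up to time $t$. These functions are measurable, since $S$ is countable. If $r$ is not verifiable, there are $\omega$ and $b$ with $\sup_tr_t(\omega)<b<r(\omega)$. For each $t$, choose $\omega^t$ agreeing with $\omega$ up to time $t$ and satisfying $r(\omega^t)<b$.

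The environment emits $\omega$ while the agent plays $0$. If the agent first plays $1$ at time $t$, the environment continues along $\omega^t$. Thus $J^*\ge r(\omega)$.

In a deterministic environment, $Q^\mu(h_t,a_t)=V^\mu(h_{t+1})$. If $J(\mu)>0$, the density of $P_{\mathcal G(\mu)}$ with respect to $P_\mu$ on the first $t$ steps therefore telescopes to $V^\mu(h_{t+1})/J(\mu)\le1/J(\mu)$. If $J(\mu)=0$, the two laws are equal. In either case $P_{\mathcal G(\mu)}\ll P_\mu$. The uniform prior almost surely plays $1$ eventually, and hence so does every $\pi_k$. It follows that $J(\pi_k)\le b<J^*$ for all $k$. ∎
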